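\documentclass[a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Bs}{[B$^{\sharp^{\sharp}}$]}

\begin{document}

\title{A short proof of consistency and rates of variance estimators for the correlation between latent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kimura \cite{K} proposed estimators for the asymptotic variance of a correlation estimator between two latent It\^o processes, together with theorems on their consistency and rates of convergence.
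We give a short, self-contained proof.
Up to boundary terms, each estimator is a linear combination of lagged fourth-order sums, and one moment bound, uniform in the lag, controls them all.
Two points of the original statements are false as printed: the rate under the fourth moment condition can fail when the noise is a strict local martingale, and the rate of the kernel based estimator fails for short windows.
We correct both and show by examples that the corrections are needed.
\end{abstract}

\section{Introduction}
In high frequency data, a process of interest, such as the intensity of orders, is often visible only through a noisy version of its time integral.
Its covariation is then estimated from second differences.
This approach has been studied for
integrated diffusions (Gloter \cite{Gl}),
latent intensities (Kimura and Yoshida \cite{KY}),
and general spot parameters (Mykland and Zhang \cite{MZ}, Stoltenberg et al.\ \cite{SMZ}).

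A confidence interval also requires an estimate of the asymptotic variance.
Two constructions are common:
lagged products (Barndorff-Nielsen and Shephard \cite{BS})
and Riemann sums of local covariance estimators (Hayashi and Yoshida \cite{HY}, Jacod and Rosenbaum \cite{JR,JR2}).
Kimura \cite{K} adapted both to the following model from \cite{KY}.

Let $(\Omega,\F,\mathbb{F}=(\F_t)_{t\in[0,T]},P)$ be a stochastic basis carrying an $r$-dimensional $\mathbb{F}$-Wiener process $w$.
The latent process $\X$ and the observed process $\Y^n$ take values in $\R^2$ and satisfy
\begin{align}\label{model}
\X_t=\X_0+\int_0^t\X^0_s\,ds+\int_0^t\sigma_s\,dw_s,
\qquad
\Y^n_t=\Y^n_0+a_n\int_0^t\X_s\,ds+\M^n_t .
\end{align}
Here $a_n>0$, $\M^n$ is the noise, and $\sigma$ is the process denoted by $\X^1$ in \cite{K}.
The leading example is a counting process $\Y^n$ with intensity $a_n\X$.
We observe $\Y^n$ at the times $t_k=k\delta$, where $\delta=T/b_n$ and $b_n\to\infty$, and write $\Delta_k$ for the increment from $t_{k-1}$ to $t_k$.
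The data enter through
\begin{align*}
z_k=\frac{\Delta_{k+2}\Y^n-\Delta_{k+1}\Y^n}{a_n\delta^{3/2}}\qquad(0\le k\le b_n-2).
\end{align*}

Throughout, $p=(\alpha_1,\beta_1)$ and $q=(\alpha_2,\beta_2)$ are elements of $\{1,2\}^2$.
For a vector $x\in\R^2$ we put $x^p=x^{\alpha_1}x^{\beta_1}$; on a matrix, the superscript $p$ selects an entry.
With $\star$ for the transpose, let $c_t=\frac23\sigma_t\sigma_t^\star$ and
\begin{gather}
S_n^p=\delta\sum_k z_k^p,\qquad U^p=\int_0^Tc_t^p\,dt,\qquad J^{pq}=\int_0^Tc_t^pc_t^q\,dt,\notag\\
\gamma^{pq}=\frac98\Big(J^{(\alpha_1,\alpha_2)(\beta_1,\beta_2)}+J^{(\alpha_1,\beta_2)(\beta_1,\alpha_2)}\Big).\label{gamma}
\end{gather}
Formula (\ref{gamma}) is the definition in \cite{K} with the product multiplied out.
Form the vectors $S_n$, $U$ and the matrix $\Gamma=(\gamma^{pq})$ with indices $(1,2),(1,1),(2,2)$, and let $R(x)=x_1/\sqrt{x_2x_3}$.
The correlation $R(U)$ is estimated by $R(S_n)$.
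In the mixed normal limit theorems of \cite{KY}, the asymptotic variances of $S_n$ and $R(S_n)$ are $\Gamma$ and
$\Xi=\nabla R(U)^\star\,\Gamma\,\nabla R(U)$.

The purpose of this paper is to simplify the proof of the main results of \cite{K}, which concern three estimators of $\Gamma$.
The proof in \cite{K}, the only one we know of, expands each estimator into products of iterated It\^o integrals, draws on Lemmas 1--4 of \cite{KY}, and needs a further long rearrangement of multiple sums for the kernel based estimator.
We replace all this by one bound, Proposition \ref{main}.
It follows from a first-order Taylor expansion and the orthogonality of centered terms.
The noise conditions are used only once, to bound a single number $\eta$.
We use no limit theorem and no result of \cite{K} or \cite{KY}.
Two corrections to the statements of \cite{K} are unavoidable; they are listed in Remark \ref{compare}.

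The individual devices are known:
writing a second difference as the integral of a tent function (\cite{KY}, \cite{MZ});
localizing, freezing the volatility, and testing a martingale against Wiener functionals by It\^o's representation (Barndorff-Nielsen et al.\ \cite{BGJS}, Jacod and Protter \cite{JP});
and converting window sums into lagged sums with triangular weights (Bartlett \cite{Ba}).
The bias of short windows was identified in \cite{JR,JR2} for a directly observed semimartingale.

Section \ref{assumption} recalls the conditions, and Section \ref{result} gives the estimators and the theorems.
The whole proof is in Section \ref{proof}.
Section \ref{examples} contains the two counterexamples.

\section{Assumptions}\label{assumption}
The noise $\M^n$ is always an $\mathbb{F}$-local martingale with $\M^n_0=0$.
The first five conditions below are those of \cite{K}.
\begin{itemize}
\item[\textbf{[A]}]
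In (\ref{model}), $\X_0$ is $\F_0$-measurable, $\X^0$ is c\`adl\`ag and adapted, and
\begin{align*}
\sigma_t=\sigma_0+\int_0^t\X^{10}_s\,ds+\sum_{\kappa=1}^{r'}\int_0^t\X^{1\kappa}_s\,d\tilde w^\kappa_s .
\end{align*}
Here $\sigma_0$ is $\F_0$-measurable, the $\X^{1\kappa}$ $(0\le\kappa\le r')$ are c\`adl\`ag and adapted, and $\tilde w$ is an $\mathbb{F}$-Wiener process that may depend on $w$.

\item[\textbf{[B]}]
\begin{itemize}
\item[(i)] $b_n^{5/2}/a_n\to0$.
\item[(ii)] $\sum_k|\Delta_k\M^n|^2=O_p(a_n)$, and the jumps of $\M^n$ are bounded by a fixed multiple of $a_n^{1/2}$.
\item[(iii)] $\langle\M^n,w\rangle$ is absolutely continuous, and $\sup_t|d\langle\M^n,w\rangle_t/dt|=O_p(b_n)$.
\end{itemize}

\item[\textbf{[B$'$]}]
Condition [B] holds with (ii) replaced by $E\sum_k|\Delta_k\M^n|^2=O(a_n)$.

\item[\textbf{\Bs}]
Condition [B] holds with (i) replaced by $b_n^3/a_n\to0$.

\item[\textbf{[C]}]
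$E\sum_k|\Delta_k\M^n|^4=O(a_n^2b_n^{-1})$.

\item[\textbf{[M]}]
For each $\varepsilon>0$ there are stopping times $\tau_n\le T$ such that $\limsup_nP(\tau_n<T)\le\varepsilon$, $\M^n_{\cdot\wedge\tau_n}$ is a martingale, and $E|\M^n_{\tau_n}|^2=O(a_n)$.
\end{itemize}

\begin{remark}\label{remM}
We use [M] only together with [C].
It is then automatic if $\M^n$ is a martingale: take $\tau_n=T$ and note that
$E|\M^n_T|^2=E\sum_k|\Delta_k\M^n|^2\le(b_nE\sum_k|\Delta_k\M^n|^4)^{1/2}$.
It holds for every counting process with intensity $a_n\X$: stop when $\int_0^t|\X_s|\,ds$ reaches a large constant.
It also holds if the sum of squared increments in [B] or [B$'$] is read as the quadratic variation: in the first case, stop when that variation exceeds a large multiple of $a_n$, and in the second take $\tau_n=T$.
\end{remark}

\section{Results}\label{result}
We write the estimators of \cite{K} in terms of $z_k$, which is $\delta^{-1/2}(\tilde\Y^n_{k+2}-\tilde\Y^n_{k+1})$ in the notation of that paper.
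For $0\le j\le b_n-2$, define the lagged sums
\begin{align*}
V_j^{pq}=\frac\delta2\sum_{k=0}^{b_n-2-j}\big(z_k^pz_{k+j}^q+z_k^qz_{k+j}^p\big).
\end{align*}

\subsection{$\Gamma$ estimator}
The first two estimators are
\begin{align*}
\hat\gamma_{n,1}^{pq}=\frac98\big(V_0^{pq}-V_2^{pq}\big),\qquad
\hat\gamma_{n,2}^{pq}=\frac{9\delta}{16}\sum_{k=0}^{b_n-4}(z_{k+2}^p-z_k^p)(z_{k+2}^q-z_k^q).
\end{align*}

\subsection{Kernel based $\Gamma$ estimator}
Take a bandwidth $h=h_n$ with $h_n\to0$ and $b_nh_n\to\infty$.
Put $m=\lfloor h/\delta\rfloor$ and
\begin{align*}
\hat c_k^{\,p}=\frac\delta h\sum_{l=(k-m+1)\vee0}^{k}z_l^p,\qquad
\hat J^{pq}=\delta\sum_{k=0}^{b_n-2}\hat c_k^{\,p}\hat c_k^{\,q}.
\end{align*}
The estimator $\hat\gamma_{n,h}^{pq}$ is given by (\ref{gamma}) with $\hat J$ in place of $J$.

\subsection{$\Xi$ estimator}
For $*=1,2,h$, let $\hat\Gamma_{n,*}=(\hat\gamma_{n,*}^{pq})$ and
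$\hat\Xi_{n,*}=\nabla R(S_n)^\star\,\hat\Gamma_{n,*}\nabla R(S_n)$.

\subsection{Consistency of the estimators}
\begin{theorem}\label{nonkernel}
Assume [A], and let $i=1,2$.
\begin{itemize}
\item[(a)] If [B], [B$'$] or \Bs\ holds, then $\hat\gamma_{n,i}^{pq}-\gamma^{pq}=o_p(1)$.
\item[(b)] If \Bs\ holds, then $\hat\gamma_{n,i}^{pq}-\gamma^{pq}=O_p(b_n^{-1/2})$.
\item[(c)] If [B] or [B$'$] holds, along with [C] and [M], then $\hat\gamma_{n,i}^{pq}-\gamma^{pq}=O_p(b_n^{-1/2})$.
\end{itemize}
\end{theorem}

We call these three sets of hypotheses cases (a), (b) and (c).

\begin{theorem}\label{kernel}
In case (a), $\hat\gamma_{n,h}^{pq}-\gamma^{pq}=o_p(1)$. In cases (b) and (c),
\begin{align*}
\hat\gamma_{n,h}^{pq}-\gamma^{pq}=O_p\big(b_n^{-1/2}+h_n+(b_nh_n)^{-1}\big).
\end{align*}
This is $O_p(b_n^{-1/2})+O_p(h_n)$ whenever $\liminf_n b_n^{1/2}h_n>0$.
\end{theorem}

\begin{corollary}\label{avar}
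Suppose that $U^{11}U^{22}\ne0$ a.s.
In each case and for $*=1,2,h$, the error $\hat\Xi_{n,*}-\Xi$ has the order stated above for $\hat\gamma_{n,*}^{pq}-\gamma^{pq}$.
\end{corollary}

\begin{remark}\label{compare}
These are Theorems 3.1 and 3.2 and Corollaries 3.3 and 3.4 of \cite{K}, with two changes.
First, \cite{K} states (c) without [M].
By Remark \ref{remM} this makes a difference only for strict local martingales, and for them the printed statement is false (Example \ref{strict}).
Second, \cite{K} omits the term $(b_nh_n)^{-1}$.
This makes a difference only when $\liminf_nb_n^{1/2}h_n=0$, and for every such bandwidth the printed rate for $\hat\gamma_{n,h}$ is false (Example \ref{short}).
\end{remark}

\section{Proof}\label{proof}
We write $A\lesssim B$ if $A\le KB$ for all large $n$, with a constant $K$ independent of $n$, of time indices and of the lag $j$.
For an array $\xi=(\xi_k)$ of at most $b_n$ random vectors, let
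\begin{align*}
\|\xi\|_s=\Big(\delta\sum_kE|\xi_k|^s\Big)^{1/s}.
\end{align*}
Sums run over all $k$ for which the summand is defined.
This is an $L^s$ norm for a measure of mass at most $T$, so H\"older's inequality applies and $\|\xi\|_s\lesssim\|\xi\|_{s'}$ for $s\le s'$.

To prove a statement in $o_p$ or $O_p$, we may alter the variables on events of arbitrarily small probability and let the constants depend on that probability.
Thus we may assume that $\X^0$, $\sigma$ and the $\X^{1\kappa}$ are bounded.
Indeed, let $\zeta$ be the first time that one of them exceeds a large level, multiply $\X^0_t$ and $\X^{1\kappa}_t$ by $1_{\{t<\zeta\}}$ and $\sigma_0$ by $1_{\{\zeta>0\}}$, and leave $\M^n$ unchanged.
The Burkholder--Davis--Gundy inequality and It\^o's formula then give, for $s\le t$,
\begin{align}\label{reg}
E|\sigma_t-\sigma_s|^4+E|c_t-c_s|^4\lesssim(t-s)^2,\qquad |E[c_t-c_s\mid\F_s]|\lesssim t-s .
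\end{align}
In particular, for a fixed polynomial $F$,
\begin{align}\label{riemann}
E\Big|\delta\sum_{k=0}^{b_n-2-j}F(c_{t_k})-\int_0^TF(c_t)\,dt\Big|\lesssim\delta^{1/2}+j\delta .
\end{align}

\subsection*{Proof of Theorem \ref{nonkernel}}
Let $\phi_k(t)=(1-|t-t_{k+1}|/\delta)_+$ be the tent function on $[t_k,t_{k+2}]$, and put
\begin{align*}
u_k=\delta^{-1/2}\int\phi_k\,dw,\qquad g_k=\sigma_{t_k}u_k,\qquad
\mu_k=\frac{\Delta_{k+1}\M^n}{a_n\delta^{3/2}}.
\end{align*}
The vectors $u_k,u_{k+1},\dots$ are jointly Gaussian, centered and independent of $\F_{t_k}$.
Since $\int\phi_k^2\,dt=2\delta/3$ and $\int\phi_k\phi_{k+1}\,dt=\delta/6$,
\begin{align}\label{cov}
E[u_ku_{k+j}^\star]=\tfrac23\rho_jI_r,\qquad \rho_0=1,\quad\rho_1=\tfrac14,\quad\rho_j=0\ \ (j\ge2).
\end{align}
Integration by parts gives $z_k=\delta^{-1/2}\int\phi_k\,d\X+\mu_{k+1}-\mu_k$.
Hence $z_k=g_k+d_k$, where
\begin{align*}
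d_k=e_k+\mu_{k+1}-\mu_k,\qquad
e_k=\delta^{-1/2}\int\phi_k(t)\big\{\X^0_t\,dt+(\sigma_t-\sigma_{t_k})\,dw_t\big\}.
\end{align*}
By (\ref{reg}) and the Burkholder--Davis--Gundy inequality, $\|e\|_4\lesssim\delta^{1/2}$.

Let $\G_k$ be the $\sigma$-field generated by $\F_{t_k}$ and the entire path of $w$.
For any array, write $\bar\xi_k=E[\xi_k\mid\G_k]$.
We measure the error $d$ by
\begin{align*}
\eta=\delta^{1/2}+\|d\|_4^2+\|\bar d\|_{4/3}.
\end{align*}

\begin{lemma}\label{noise}
We can alter $\mu$, and with it $d$ and $z$, on an event of arbitrarily small probability so that $\mu_k$ remains $\F_{t_{k+1}}$-measurable, $\eta\to0$ in case (a), and $\eta\lesssim\delta^{1/2}$ in cases (b) and (c).
\end{lemma}

\begin{proof}
By the tower property and Jensen's inequality,
$\eta\lesssim\delta^{1/2}+\|\mu\|_4^2+\|\bar\mu\|_{4/3}$.
Put $\theta=(a_n\delta^2)^{-1/2}$.
Then $\theta=o(\delta^{1/4})$ in all cases, and $\theta=o(\delta^{1/2})$ in case (b).
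Let $K$ be a large constant.

\emph{Cases (a) and (b).}
We have $\delta\sum_k|\mu_k|^2=O_p(\theta^2)$.
Replace $\mu_k$ by $0$ when $\delta\sum_{l\le k}|\mu_l|^2>K\theta^2$.
Then $\delta\sum_k|\mu_k|^2\le K\theta^2$, and hence $\delta\sum_k|\mu_k|^4\le K^2\theta^4/\delta$.
So $\eta\lesssim\delta^{1/2}+\theta^2\delta^{-1/2}+\theta$, which gives both claims.

\emph{Case (c).}
Take $\tau_n$ from [M], and let
\begin{align*}
\tau=\tau_n\wedge\inf\Big\{t:\int_0^t1_{\{|d\langle\M^n,w\rangle_s/ds|>Kb_n\}}\,ds>0\Big\}.
\end{align*}
By [M] and (iii), $P(\tau<T)$ is as small as we like.
The process $N=\M^n_{\cdot\wedge\tau}/(a_n\delta^{3/2})$ is a martingale with
\begin{align*}
E|N_T|^2\lesssim\theta^2/\delta,\qquad |d\langle N,w\rangle_t/dt|\lesssim\theta^2\delta^{-1/2}\lesssim1\quad\text{a.e.}
\end{align*}
Replace $\mu_k$ by $0$ when $t_{k+1}>\tau$.
By [C], $\|\mu\|_4^2\lesssim\theta^2\lesssim\delta^{1/2}$.
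Put $\nu_k=\Delta_{k+1}N$.
On each path $\mu_k=\nu_k$ except for at most one $k$, where $\mu_k=0$. Therefore
\begin{align*}
\|\mu-\nu\|_{4/3}\le\delta^{3/4}\Big(E\sum_k|\nu_k|^2\Big)^{1/2}\lesssim\delta^{1/4}\theta\lesssim\delta^{1/2},
\end{align*}
and it remains to show that $\|\bar\nu\|_2\lesssim\delta^{1/2}$.

Every $\Phi\in L^2(\G_k)$ equals $E[\Phi\mid\F_{t_k}]+\int_{t_k}^T\psi\,dw$ for a predictable $\psi$ with $E\int|\psi|^2dt<\infty$.
This is It\^o's representation theorem \cite[Theorem 4.3.3]{O} when $\Phi$ is a function of the increments of $w$ after $t_k$.
It extends to products of such functions with indicators of $\F_{t_k}$-events, and these products span a dense subspace.
Since $E[\bar\nu_k\mid\F_{t_k}]=0$, we can thus write $\bar\nu_k=\int_{t_k}^T\psi\,dw$.
The Cauchy--Schwarz inequality and the It\^o isometry give
\begin{align*}
E|\bar\nu_k|^2=E[\bar\nu_k\cdot\nu_k]=E\int_{t_k}^{t_{k+1}}\psi_t\cdot d\langle N,w\rangle_t
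\lesssim\delta^{1/2}\big(E|\bar\nu_k|^2\big)^{1/2}.
\end{align*}
So $E|\bar\nu_k|^2\lesssim\delta$, as required.
\end{proof}

From now on the three cases are treated together.
The next lemma is the only source of cancellation in the sums over $k$.

\begin{lemma}\label{center}
Let $(\cH_k)$ be a filtration and $\ell\ge1$ an integer.
If each $\xi_k$ is square integrable and $\cH_{k+\ell}$-measurable, then
\begin{align*}
E\Big|\delta\sum_k\xi_k\Big|\le\big\|\big(E[\xi_k\mid\cH_k]\big)_k\big\|_1+(2\ell\delta)^{1/2}\|\xi\|_2 .
\end{align*}
\end{lemma}

\begin{proof}
The variables $\xi_k'=\xi_k-E[\xi_k\mid\cH_k]$ are orthogonal when their indices differ by at least $\ell$.
Hence $E|\delta\sum_k\xi'_k|^2\le2\ell\delta^2\sum_kE|\xi_k'|^2\le2\ell\delta\|\xi\|_2^2$.
\end{proof}

We use it first to replace $z$ by $g$.

\begin{lemma}\label{replace}
For a fixed polynomial $f$ on $\R^2\times\R^2$ of degree at most four,
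\begin{align*}
E\Big|\delta\sum_k\big\{f(z_k,z_{k+j})-f(g_k,g_{k+j})\big\}\Big|\lesssim\eta+j\delta .
\end{align*}
\end{lemma}

\begin{proof}
Put $G_k=(g_k,g_{k+j})$, $D_k=(d_k,d_{k+j})$ and $H_k=\nabla f(\sigma_{t_k}u_k,\sigma_{t_k}u_{k+j})$.
The $u_k$ have bounded moments of every order, so (\ref{reg}) and the definition of $\eta$ give
\begin{align*}
\|G\|_4+\|H\|_4\lesssim1,\qquad\|\nabla f(G)-H\|_2\lesssim(j\delta)^{1/2},\qquad\|D\|_4\lesssim\eta^{1/2}\lesssim1 .
\end{align*}
By Taylor's formula,
\begin{align*}
&|f(G_k+D_k)-f(G_k)-H_k\cdot D_k|\\
&\qquad\lesssim|\nabla f(G_k)-H_k|\,|D_k|+(1+|G_k|^2+|D_k|^2)|D_k|^2 .
\end{align*}
The $\|\cdot\|_1$ norm of the right side is $\lesssim(j\delta\eta)^{1/2}+\eta\lesssim\eta+j\delta$.
In the linear term, $H_k$ is $\G_k$-measurable and $D_k$ is $\G_{k+j+2}$-measurable.
Lemma \ref{center} with $\cH_k=\G_k$ and $\ell=j+2$, together with the tower property, yields
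\[
E\Big|\delta\sum_kH_k\cdot D_k\Big|\lesssim\|H\|_4\Big\{\|\bar d\|_{4/3}+\big((j+2)\delta\big)^{1/2}\|D\|_4\Big\}\lesssim\eta+j\delta .\qedhere
\]
\end{proof}

\begin{proposition}\label{main}
Uniformly in $0\le j\le b_n-2$,
\begin{align*}
E\big|V_j^{pq}-J^{pq}-\tfrac89\rho_j^2\gamma^{pq}\big|\lesssim\eta+j\delta .
\end{align*}
\end{proposition}

\begin{proof}
By Lemma \ref{replace} and the symmetry of $J^{pq}$ and $\gamma^{pq}$ in $(p,q)$, we may replace $V_j^{pq}$ by $\delta\sum_kg_k^pg_{k+j}^q$.

Let $j\le1$.
By (\ref{reg}), replacing $g_{k+j}$ by $\sigma_{t_k}u_{k+j}$ costs $O(\delta^{1/2})$ in $L^1$.
By (\ref{cov}) and the Gaussian fourth moment formula, the new summand has $\F_{t_k}$-conditional mean
\begin{align*}
\big\{c^pc^q+\rho_j^2(c^{\alpha_1\alpha_2}c^{\beta_1\beta_2}+c^{\alpha_1\beta_2}c^{\beta_1\alpha_2})\big\}_{t_k}.
\end{align*}
Replacing each summand by this mean costs $O(\delta^{1/2})$, by Lemma \ref{center} with $\cH_k=\F_{t_k}$ and $\ell=j+2$.
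The claim now follows from (\ref{riemann}) and (\ref{gamma}).

Let $j\ge2$, and write
\begin{align*}
g_k^pg_{k+j}^q-c_{t_k}^pc_{t_k}^q
=(g_k^p-c_{t_k}^p)c_{t_k}^q+g_k^p(g_{k+j}^q-c_{t_{k+j}}^q)+g_k^p(c_{t_{k+j}}^q-c_{t_k}^q).
\end{align*}
The first two terms have bounded $\|\cdot\|_2$ norm, and are centered given $\cH_k=\F_{t_k}$ and $\cH_k=\F_{t_{k+j}}$, respectively.
By Lemma \ref{center} with $\ell=2$, each contributes $O(\delta^{1/2})$.
By (\ref{reg}), the third term has $\|\cdot\|_2$ norm $\lesssim(j\delta)^{1/2}$, and its conditional mean given $\cH_k=\F_{t_{k+2}}$ has absolute value
$\lesssim|g_k|^2(|c_{t_{k+2}}-c_{t_k}|+j\delta)$.
By Lemma \ref{center} with $\ell=j$, it contributes $O(\delta^{1/2}+j\delta)$.
Again (\ref{riemann}) finishes the proof.
\end{proof}

Taking $j=0$ and $j=2$, we obtain $E|\hat\gamma_{n,1}^{pq}-\gamma^{pq}|\lesssim\eta$.
Multiplying out the product in $\hat\gamma_{n,2}^{pq}$ gives
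\begin{align}\label{onetwo}
\hat\gamma_{n,1}^{pq}-\hat\gamma_{n,2}^{pq}=\frac{9\delta}{16}\sum_{k\in\{0,1,b_n-3,b_n-2\}}z_k^pz_k^q .
\end{align}
Since $z=g+d$, every nonrandom set $A$ of indices satisfies
\begin{align}\label{edge}
\delta\sum_{k\in A}E|z_k|^4\lesssim\delta\,\#A+\eta^2 .
\end{align}
So $E|\hat\gamma_{n,2}^{pq}-\gamma^{pq}|\lesssim\eta$ as well.
Lemma \ref{noise} and Markov's inequality give (a), (b) and (c).
\qed

\subsection*{Proof of Theorem \ref{kernel}}
Set $z_k=0$ for $k>b_n-2$, so that $\hat c_k$ is defined for all $k\ge0$.
Two indices at distance $|j|<m$ lie together in exactly $m-|j|$ windows. Hence
\begin{align}\label{window}
\hat J^{pq}=\frac{\delta^2}{h^2}\sum_{|j|<m}(m-|j|)V_{|j|}^{pq}-\delta\sum_{k>b_n-2}\hat c_k^{\,p}\hat c_k^{\,q}.
\end{align}
Because $\delta/h\le1/m$, the product $|\hat c_k^{\,p}\hat c_k^{\,q}|$ is at most the average of $|z_l|^4$ over $k-m<l\le k$.
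The last term of (\ref{window}) is therefore bounded by $\delta\sum_{l\ge b_n-m}|z_l|^4$, whose mean is $\lesssim h+\eta$ by (\ref{edge}).
We have $\sum_{|j|<m}(m-|j|)=m^2$ and $\sum_{|j|<m}(m-|j|)\rho_{|j|}^2=(9m-1)/8$, so Proposition \ref{main} gives
\begin{align}\label{expansion}
E\Big|\hat J^{pq}-\Big(\frac{m\delta}h\Big)^2\Big(J^{pq}+\frac{9m-1}{9m^2}\gamma^{pq}\Big)\Big|\lesssim\eta+h .
\end{align}
Both $1-m\delta/h$ and $1/m$ are $O(\delta/h)$.
Thus $E|\hat J^{pq}-J^{pq}|\lesssim\eta+h+\delta/h$, and the theorem follows from (\ref{gamma}) and Lemma \ref{noise}.
\qed

\subsection*{Proof of Corollary \ref{avar}}
Apply Lemma \ref{replace} with $f(x,y)=x^p$ and $j=0$, then Lemma \ref{center} to $g_k^p-c_{t_k}^p$, and then (\ref{riemann}).
This gives $E|S_n^p-U^p|\lesssim\eta$.
The map $(x,Q)\mapsto\nabla R(x)^\star Q\nabla R(x)$ is locally Lipschitz on $\{x_2>0,\ x_3>0\}$, so the two theorems give the result.
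\qed

\section{Examples}\label{examples}
The following examples justify Remark \ref{compare}; the proofs above do not depend on them.
In both, $T=1$, $r=2$ and $\X=w$.
Then $c=\frac23I_2$, $g_k=u_k$ and $e_k=0$.

\begin{example}[Short windows]\label{short}
Let $\M^n=0$ and $a_n=b_n^4$.
All conditions of Section \ref{assumption} hold, and $\eta=\delta^{1/2}$.
For $p=(1,2)$ we have $J^{pp}=0$ and $\gamma^{pp}=1/2$.
Moreover, $\gamma^{(1,1)(2,2)}=0$ and $\hat\gamma_{n,h}^{(1,1)(2,2)}=\frac94\hat J^{pp}$.
Along any subsequence on which $b_n^{1/2}h_n\to0$, we have $m(b_n^{-1/2}+h_n)\to0$, and (\ref{expansion}) gives
\begin{align*}
m\big(\hat\gamma_{n,h}^{(1,1)(2,2)}-\gamma^{(1,1)(2,2)}\big)\to^p\frac98 .
\end{align*}
So the error has exact order $(b_nh_n)^{-1}$ and is not $O_p(b_n^{-1/2}+h_n)$.
This applies, for instance, to the bandwidth $h_n=b_n^{-3/4}$ used in the simulations of \cite{K}.
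The bias also reaches $\hat\Xi_{n,h}$.
If $h=m\delta$, then (\ref{expansion}) gives $m(\hat\gamma_{n,h}^{pp}-\gamma^{pp})\to^p9/16$, and since $\nabla R(U)=(3/2,0,0)^\star$, we get $m(\hat\Xi_{n,h}-\Xi)\to^p81/64$.
\end{example}

\begin{example}[Strict local martingales]\label{strict}
We use Dudley's device \cite{D} for steering a stochastic integral to a prescribed value.
Let $a_n=b_n^{8/3}$, so that $\theta=b_n^{-1/3}$.
Let $\mathbb{F}$ be generated by $w$ and an independent real Wiener process $W$.
Put $s_k=t_k+\delta/2$ and $L_k=a_n^{1/2}(w^1_{s_k}-w^1_{t_k})$.
On $[s_k,t_{k+1})$, the process $\int_{s_k}^t(t_{k+1}-s)^{-1/2}\,dW_s$ is a Wiener process run on a deterministic clock that tends to infinity.
It therefore first hits $L_k$ at a stopping time $\zeta_k<t_{k+1}$ a.s.
Let the second component of $\M^n$ be $0$, and let the first be
\begin{align*}
M^{n,1}_t=\sum_{k=0}^{b_n-1}\int_{s_k\wedge t}^{\zeta_k\wedge t}(t_{k+1}-s)^{-1/2}\,dW_s .
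\end{align*}
Then $\M^n$ is a continuous local martingale, $\langle\M^n,w\rangle=0$, and $\Delta_{k+1}M^{n,1}=L_k$ is centered normal with variance $a_n\delta/2$.
So [A], [B], [B$'$] and [C] all hold.

The first component of $\mu_k$ is $\mu_k^1=\theta\delta^{-1/2}(w^1_{s_k}-w^1_{t_k})$, and
$E[u_k^1\mu_k^1]=\theta/8$, $E[u_k^1\mu_{k+1}^1]=3\theta/8$.
Hence $z_k^1=u_k^1+\mu_{k+1}^1-\mu_k^1$ is centered normal with variance
\begin{align*}
\lambda=\tfrac23+\tfrac12\theta+\theta^2,
\end{align*}
and it depends only on the increments of $w$ over $[t_k,t_{k+2}]$.
Take $p=(1,1)$, for which $\gamma^{pp}=1$.
Each summand of $V_j^{pp}$ is independent of all but at most nine of the summands, so $V_j^{pp}$ has variance $O(\delta)$ uniformly in $j$.
Its mean is $3\lambda^2+O(\delta)$ for $j=0$, is $O(1)$ for $j=1$, and is $\lambda^2+O(j\delta)$ for $j\ge2$.
With $h_n=b_n^{-1/2}$, the definition of $\hat\gamma_{n,1}$ and the identities (\ref{onetwo}) and (\ref{window}) give
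$\hat\gamma_{n,*}^{pp}=\frac94\lambda^2+O_p(b_n^{-1/2})$.
Therefore
\begin{align*}
b_n^{1/3}\big(\hat\gamma_{n,*}^{pp}-\gamma^{pp}\big)\to^p\frac32\qquad(*=1,2,h),
\end{align*}
and [M] cannot be dropped from case (c) of either theorem.
\end{example}

\end{document}
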